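# *Counting the Losses*: The Size of the LM Head Gradient Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model (LM) of width $D$ and vocabulary size $V$ can only move its logits by a matrix of rank at most $2D$. Godey and Artzi (2026) proved that the logit gradient has high rank, so that every update misses some of it, but their theorem leaves the size of the missed part open. We bound this size for every model. Let $a_1\ge\dots\ge a_V$ be the squared errors accumulated on each target token. Every matrix of rank $r$ lies at squared distance at least $\sum_k a_k(1-3r/k)_+$ from the logit gradient, and the $(r+1)$-th singular value of the gradient is at least $\sqrt{a_{3r}/6}$. The first bound is optimal for every error profile, up to the constant multiplying $r$, and actual softmax heads attain it. We also characterize when all low-rank updates are nearly orthogonal to the gradient. The lower bounds hold for every mini-batch at every stage of training, and extend to contexts with several continuations.

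## 1 Introduction

The head of a language model maps a hidden state in $\mathbb R^D$ to logits in $\mathbb R^V$, with $D$ far below $V$. This restricts the distributions that the model can express (Yang et al., 2018). Godey and Artzi (2026) observed that it also restricts the backward pass. Their main theorem says that if $n$ tokens each occur as the only observed continuation of some context, then the logit gradient has rank at least $\min(n,V-1)$. When this number exceeds $2D$, no update of the model reproduces the gradient.

A rank bound shows only that the residual is nonzero. Godey and Artzi point out that the trailing singular values might be negligible, and they turn to measurements to assess the severity of the compression. Their concern is justified: under their hypothesis, half of the $n$ singular values can be arbitrarily small (Proposition A.4).

We settle the question of severity up to constants. Our contributions are:

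- An explicit lower bound on the residual and on individual singular values, valid for all predictions, which contains the earlier rank theorem;
- A softmax model that matches the residual bound for every error profile, up to a constant factor in the width;
- A necessary and sufficient condition for all low-rank updates to be nearly orthogonal to the gradient;
- A mini-batch bound with no convergence or connectivity assumption, and nearly matching upper and lower bounds for nonlinear heads.

## 2 Theoretical Overview

This section states the results informally and describes the arguments. Formal statements are in Appendix A and proofs are in Appendix B.

**Problem Setup.** The data consist of $C$ distinct contexts, with frequencies $f_i$ and empirical next-token matrix $\tilde N\in\mathbb R^{C\times V}$. Hidden states $H\in\mathbb R^{C\times D}$ and a head $W\in\mathbb R^{V\times D}$ give predictions $P=\sigma(HW^\top)$, where $\sigma$ is the row-wise softmax. The gradient of the cross-entropy with respect to the logits is
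$$G=\operatorname{diag}(f)(P-\tilde N).$$
We write $\varsigma_1\ge\varsigma_2\ge\cdots$ for its singular values and study the *residual*
$$R_r=\min_{\operatorname{rank}\Delta\le r}\|G-\Delta\|_F^2=\sum_{k>r}\varsigma_k^2 .$$
The part of $G$ that does not reach the hidden states has squared norm at least $R_D$. The squared distance from $G$ to any multiple of any logit update is at least $R_{2D}$.

If context $i$ has a single observed continuation $y_i$, its *error* is $\varepsilon_i=1-P_{i,y_i}$. The *error energy* of token $j$ is $a_j=\sum_{i:y_i=j}f_i^2\varepsilon_i^2$. We number the tokens so that $a_1\ge\dots\ge a_V$, and set $A=\sum_ja_j$. These quantities depend only on the frequencies and the per-context losses.

### 2.1 Rank: the Qualitative View

The rank theorem extracts a diagonally dominant submatrix from $G$. Two effects make this argument hard to quantify. First, the dominance can be arbitrarily weak, as when tokens are confused only in pairs. Second, it holds along rows only. Many contexts can place their wrong probability mass on the same token, and the off-diagonal part then has a far larger operator norm than the diagonal.

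### 2.2 Severity: the Error Profile Controls the Residual

> **Result 1 (informal; Theorem A.2).** For all data and all predictions,
> $$R_r\ \ge\ \sum_{k>2r}a_k\,\frac{(k-2r)^2}{k(k-r)}\ \ge\ \sum_k a_k\Big(1-\frac{3r}{k}\Big)_+,\qquad \varsigma_{r+1}^2\ge\frac{a_{3r}}6 .$$

The proof works one token at a time. Given an $r$-dimensional subspace, a lemma of Cohen et al. (2015) shrinks fewer than $k$ coordinates so that every entry of the orthogonal projector becomes at most about $r/k$. For each remaining token, this yields a vector orthogonal to the subspace that is close to $1$ at that token and uniformly small elsewhere. Since the rows of $G$ have small $\ell_1$ norm, this vector detects every gradient row with that target, wherever the wrong mass goes.

Counting dimensions suggests that a head of width $D$ can absorb the error of $O(D)$ tokens. Result 1 allows more, because $\sum_k\min(1,3D/k)$ is of order $D\log(V/D)$. The logarithm is necessary.

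> **Result 2 (informal; Theorem A.3).** Fix any data with unique continuations and any errors $\varepsilon_i$. Among softmax models of width $D$ with these errors, the least squared norm lost in backpropagation is
> $$A-\Theta\Big(\sum_k a_k\min\{1,D/k\}\Big),$$
> with absolute constants.

The construction uses two power laws as columns of $W$. Their span is invariant under rescaling of the token index, so the same two columns capture a share of order $1/k$ of the $k$-th token for all $k$ at once. We use $\Theta(D)$ disjoint copies. Six further columns make the softmax of the same head produce the required predictions.

The energies $a_k$ ignore where the wrong mass goes. Taking it into account determines when the cosine between gradient and update must be small.

> **Result 3 (informal; Theorem A.5).** Suppose that every context has at most $s$ continuations. Let $B_r$ be the share of $\|G\|_F^2$ in the $r$ heaviest columns. The best squared cosine between $G$ and a matrix of rank $r$ lies between $B_r$ and $B_r+2\sqrt{sB_r}$. The square root cannot be removed.

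### 2.3 SGD and Alternative Heads

**Stochastic Gradient Descent.** The mini-batch theorem of Godey and Artzi assumes that the model is close to convergence and that a graph built from the data is connected. Result 1 needs neither assumption. For backpropagation it also holds in expectation for a single example, where a rank argument gives nothing (Corollary A.6).

**Alternative LM Head Designs.** Godey and Artzi argue that every nonlinear head has the same limitation, since its Jacobian has rank at most $D$. This needs a qualification, because the Jacobian can change with the context.

> **Result 4 (informal; Proposition A.7).** At a given point, a nonlinear head of width one can transmit the entire gradient of a fixed dataset. On a freshly drawn next token, every head of width $D$ loses an expected squared norm of at least the conditional probability outside the $D+1$ likeliest continuations. This is nearly attained.

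## 3 Consequences

We apply the bounds to two error profiles, on data with unique continuations. The numbers below are calculations, not measurements.

### 3.1 Flat Errors

Suppose that $n\ge3r$ tokens have equal error energy and the others have none. Summing Result 1 gives
$$\frac{R_r}{A}\ \ge\ 1-\frac{3r}{n}\Big(1+\ln\frac{n}{3r}\Big).\tag{1}$$
The largest SpamLang experiment of Godey and Artzi has $V=131072$ and $D=576$. At these sizes, with $n=V$, we get $R_D\ge0.92A$ and $R_{2D}\ge0.87A$. The rank theorem gives only $R_{2D}>0$.

Since $A\le\|G\|_F^2\le2A$, every update has squared cosine at most $\tfrac12+o(1)$ with $G$ as $n/D\to\infty$. Over arbitrary predictions and updates of rank $2D$, the constant $\tfrac12$ is exact: in Proposition A.4(b), two columns carry at least half of $\|G\|_F^2$.

If the columns of $G$ have equal norms, Theorem A.5 with $k=0$ bounds the squared cosine by $2\sqrt{r/V}$. At the sizes above, the component of $G$ in $\ker W^\top$ then has at least $93\%$ of the norm of $G$, whatever $W$ is.

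### 3.2 Zipfian Errors

Let $a_k=1/k$ and $r\ge2$. We have $\sum_{r<k\le3r}1/k\le\ln3$ and $3r\sum_{k>3r}k^{-2}\le1$. Result 1 and Proposition A.4(b) therefore give
$$\sum_{k=r+1}^V\frac1k-1-\ln3\ \le\ \inf_P R_r\ \le\ \sum_{k=r+1}^V\frac1k ,$$
where the infimum is over predictions with the given errors. For $r=\lfloor V^\omega\rfloor$ with $0<\omega<1$, the least residual is $(1-\omega+o(1))A$. Here Result 1 is asymptotically exact.

By Theorem A.3, softmax heads of width $\lfloor V^\omega\rfloor$ attain the same limit. In this regime, a nearly total loss of gradient cannot be deduced from the width alone. It must depend on which head training produces.

## 4 Related Works & Discussion

**Softmax and Gradient Bottlenecks.** Yang et al. (2018) introduced the softmax bottleneck as a limit on expressivity. Basri and Jacobs (2026) showed that the probabilities of the likeliest tokens largely escape it. The closest work to ours is Godey and Artzi (2026), from which we take the setting, the rank-$2D$ constraint and the use of contexts with a unique continuation. Murugan (2026) confirms the compression experimentally, but finds that the evidence does not establish harm to training. We know of no earlier quantitative lower bound on the residual that holds for all predictions.

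**Diagonal Dominance.** Fan and Hoffman (1954) proved that a square matrix $M$ with nonzero rows has rank at least $\sum_i|M_{ii}|/\|M_i\|_1$. A weakly diagonally dominant matrix with nonzero diagonal thus has at least half of full rank. Proposition A.1 is an exact metric version of this consequence. Part (c) of Theorem A.2 uses the classical largest-coordinate argument, as in Varah (1975).

**Leverage Scores and Sensitivities.** The reweighting lemma is due to Cohen et al. (2015), who used it to analyze row sampling. Sums of order $d\log n$ also appear in Musco et al. (2022), who bound the total sensitivity of robust regression losses and prove lower bounds from disjoint copies of a multiscale vector. Our construction shares that outline. It must also respect the signs of a cross-entropy gradient and arise from the softmax of the head under study.

**Discussion & Limitations.** We do not determine the best constants. The factor $3$ in Result 1 cannot be lowered below $2$ for arbitrary predictions, and we have not optimized the constant $800$ in Theorem A.3. Optimality for every profile is proved only for unique continuations. Like the theorem they strengthen, our results concern the geometry of an update and do not bound training time.

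## 5 Conclusion

The unavoidable loss of gradient at a linear LM head is determined, up to a constant factor in the width, by the sorted error energies of the tokens. At best, a head of width $D$ saves an amount of order $\sum_k a_k\min(1,D/k)$ out of $\sum_k a_k$, and some head does so. The lower bound on the loss holds for every model and every batch.

## A Theoretical Analysis

### A.1 Setup: Notation and Error Energies

Unless stated otherwise, $P$ and $\tilde N$ are arbitrary row-stochastic $C\times V$ matrices, the $f_i$ are arbitrary positive numbers, and $1\le r<V$. Taking $f_i=1$ gives statements about $P-\tilde N$. We write $G_i$ for row $i$ of $G$. Distances are Euclidean, and $\Pi_W$ is the orthogonal projector onto the column space $\operatorname{col}W$.

Fix an integer $s\ge1$. Let $\mathcal C_s$ be the set of contexts $i$ such that $\tilde N_i$ has at most $s$ nonzero entries and $P_i\ne\tilde N_i$. For $i\in\mathcal C_s$, choose a *target* $y_i$ that maximizes $\tilde N_{ij}-P_{ij}$ over $j$, and let $\varepsilon_i>0$ be the maximum. The row $P_i-\tilde N_i$ sums to zero and has at most $s$ negative entries. Hence
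$$G_{i,y_i}=-f_i\varepsilon_i,\qquad\|G_i\|_1\le2sf_i\varepsilon_i .\tag{2}$$
Set
$$a_j=\sum_{i\in\mathcal C_s:\,y_i=j}f_i^2\varepsilon_i^2,$$
and number the tokens so that $a_1\ge\dots\ge a_V$. For $s=1$ these are the definitions of Section 2. No assumption is made on contexts outside $\mathcal C_s$.

Define
$$\varphi_s(\alpha)=\frac{(1-2s\alpha)^2}{1-\alpha}\quad\text{for }0\le\alpha<\frac1{2s},\qquad\varphi_s(\alpha)=0\quad\text{for }\alpha\ge\frac1{2s}.$$
The identity $(1-2s\alpha)^2-(1-\alpha)(1-(4s-1)\alpha)=(2s-1)^2\alpha^2$ gives
$$\varphi_s(\alpha)\ge\big(1-(4s-1)\alpha\big)_+ .\tag{3}$$

### A.2 The Size of the Residual

We first bound how well one subspace can approximate the gradients of many different targets.

**Proposition A.1 (Proof in Appendix B.1).** *Let $S\subseteq\mathbb R^V$ be a subspace of dimension at most $r$, and put*
$$\rho_j(S)=\min\{\operatorname{dist}(g,S)^2:\ |g_j|=1,\ \|g\|_1\le2s\}.$$
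*For every $k\le V$, the $k$-th smallest of $\rho_1(S),\dots,\rho_V(S)$ is at least $\varphi_s(r/k)$. If $r$ divides $k$, equality holds for some $S$.*

**Theorem A.2 (Proof in Appendix B.2).** *For all $P,\tilde N,f$ and $s$, the following hold.*

*(a) The residual satisfies*
$$R_r\ \ge\ \sum_{k=1}^Va_k\,\varphi_s(r/k)\ \ge\ \sum_{k=1}^Va_k\Big(1-\frac{(4s-1)r}{k}\Big)_+ .$$

*(b) For every $k\le V$, we have $\varsigma_{r+1}^2\ge a_k\,\varphi_s(r/k)$. In particular, $\varsigma_{r+1}^2\ge a_{3r}/6$ when $s=1$ and $3r\le V$.*

*(c) Let $s=1$, $k<V$ and $a_k>0$. Let $\lambda_k$ be the minimum of $\varepsilon_i^{-1}\sum_{j>k}P_{ij}$ over the contexts $i\in\mathcal C_1$ with $y_i\le k$. Then $\varsigma_k^2\ge\lambda_k^2a_k/k$.*

Suppose that $P$ is positive and that $n$ tokens occur as unique continuations. Then $a_k>0$ and $\lambda_k>0$ for all $k\le\min(n,V-1)$, so part (c) recovers the rank theorem of Godey and Artzi.

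Part (a) applies to training in two ways. The hidden states receive $GW=G\Pi_WW$, and the remainder satisfies $\|G-G\Pi_W\|_F^2\ge R_D$. Also, any change $H'W'^\top-HW^\top$ of the logits has rank at most $2D$, whatever the optimizer or step size.

### A.3 Optimality

The lower bound does not use the fact that $P$ comes from the head. The next theorem shows that this fact can improve only the constant.

**Theorem A.3 (Proof in Appendix B.3).** *Let $10\le D\le V$. Suppose that every context $i$ has a unique continuation $y_i$. Prescribe errors $\varepsilon_i\in(0,1)$, and let $a_k$ be the resulting energies. For every $\delta>0$ there are $H\in\mathbb R^{C\times D}$ and $W\in\mathbb R^{V\times D}$ such that $P=\sigma(HW^\top)$ satisfies $P_{i,y_i}=1-\varepsilon_i$ for all $i$, and*
$$\|G-G\Pi_W\|_F^2\ \le\ \sum_{k=1}^Va_k\Big(1-\frac{D}{800k}\Big)_++\delta .$$
*They can be chosen so that the bound also holds with $G\Pi_W$ replaced by a positive multiple of $GWW^\top+HH^\top G$, which is minus the velocity of the logits under gradient flow on $(H,W)$.*

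Together with Theorem A.2(a), this gives the formal version of Result 2:
$$\sum_ka_k\min\Big\{1,\frac D{800k}\Big\}\ \le\ A-\inf_{H,W}\|G-G\Pi_W\|_F^2\ \le\ \sum_ka_k\min\Big\{1,\frac{3D}k\Big\}.$$
The infimum is over models of width $D$ with the prescribed errors. The same inequalities hold for $A-\inf_{H,W}R_{2D}$, with $6D$ in place of $3D$.

Simpler arguments show that the threshold $2r$ is exact and that the singular value bound has the right order.

**Proposition A.4.** *Suppose that every context has a unique continuation, and prescribe errors $\varepsilon_i\in(0,1)$.*

*(a) If the targets consist of $2r$ tokens, some $P$ with these errors has $R_r=0$.*

*(b) Some $P$ with these errors has $R_r\le\sum_{k>r}a_k$ and $\varsigma_{r+1}^2\le a_{r+1}$ for all $r\ge2$.*

*(c) If $P$ has these errors and $\sum_{i:y_i\ne j}f_i^2\varepsilon_iP_{ij}\le Ka_j$ for all $j$, then*
$$a_{3k}/6\ \le\ \varsigma_k^2\ \le\ (1+\sqrt K)^2a_k\qquad\text{whenever }3k\le V .$$

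*Proof.* Write $P_i=(1-\varepsilon_i)e_{y_i}+\varepsilon_iq_i$, where $q_i$ is a distribution on the other tokens. Then $G_i=-f_i\varepsilon_i(e_{y_i}-q_i)$.

For (a), pair the targets and let $q_i$ be the point mass at the partner of $y_i$. The rows of $G$ span $r$ dimensions.

For (b), take $q_i=e_1$, or $q_i=e_2$ if $y_i=1$. The columns of $G$ with index $k>2$ are orthogonal and have squared norms $a_k$. Approximate $G$ by its first $r$ columns.

For (c), Jensen's inequality gives $\sum_if_i^2\varepsilon_i^2\langle q_i,x\rangle^2\le K\sum_ja_jx_j^2$. By the triangle inequality, $\|Gx\|^2\le(1+\sqrt K)^2\sum_ja_jx_j^2$. The Courant–Fischer theorem gives the upper bound, and Theorem A.2(b) gives the lower bound. ∎

The matrices in (a) and (b) are limits of positive matrices with the same errors. By (a), no positive lower bound on $R_r$ that is uniform in $P$ exists for $2r$ target tokens. Theorem A.2(a) gives one as soon as there are $2r+1$.

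### A.4 Alignment of the Update Direction

Let $G\ne0$. Let $\beta_1\ge\dots\ge\beta_V$ be its squared column norms divided by $\|G\|_F^2$, and set $B_k=\beta_1+\dots+\beta_k$. Define
$$\gamma_r=\max_{1\le\operatorname{rank}\Delta\le r}\frac{\langle G,\Delta\rangle_F^2}{\|G\|_F^2\|\Delta\|_F^2}=1-\frac{R_r}{\|G\|_F^2},\qquad\bar s=\frac{\sum_i\|G_i\|_1^2}{4\|G\|_F^2}.$$
If context $i$ has $s_i$ continuations, Cauchy–Schwarz on the negative entries gives $\|G_i\|_1^2\le4s_i\|G_i\|_2^2$. So $\bar s$ is at most a weighted average of the $s_i$.

**Theorem A.5 (Proof in Appendix B.4).** *We have*
$$B_r\ \le\ \gamma_r\ \le\ \min_{0\le k<V}\Big(B_k+2\sqrt{\bar s\,r\,\beta_{k+1}}\Big)\ \le\ B_r+2\sqrt{\bar sB_r}.$$
*For every $r$ there are examples with unique continuations, arbitrarily small $B_r$, and $\gamma_r\ge\sqrt{B_r/2}$.*

When $\bar s$ is bounded, it follows that $\gamma_r\to0$ if and only if $B_r\to0$.

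### A.5 Stochastic Gradients and Alternative Heads

Theorems A.2 and A.5 apply to any mini-batch, with $f$ and $\tilde N$ computed on that batch. There is also a version for one example.

**Corollary A.6.** *Fix a model with head $W\in\mathbb R^{V\times D}$, $D<V$, and predictions $p(x)$. Draw a context and next token $(x,y)$ from any distribution. Let $\bar a_1\ge\dots\ge\bar a_V$ be the sorted values of $\mathbb E[(1-p_y(x))^2\mathbf 1_{y=j}]$. Then*
$$\mathbb E\,\|(I-\Pi_W)(p(x)-e_y)\|^2\ \ge\ \sum_k\bar a_k\,\varphi_1(D/k).$$

*Proof.* Since $\|p(x)-e_y\|_1=2(1-p_y(x))$, the squared norm is at least $(1-p_y(x))^2\rho_y(\operatorname{col}W)$, with $s=1$. Take expectations, then apply Proposition A.1 and the rearrangement inequality. ∎

For a nonlinear head, $\operatorname{col}W$ is replaced by the column space of the Jacobian $J$ at the current hidden state.

**Proposition A.7 (Proof in Appendix B.5).**

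*(a) Fix a prediction $p$ and $1\le D<V$. Draw $y$ from a distribution with probabilities $\pi_1\ge\dots\ge\pi_V$. Then*
$$\sum_{k>D+1}\pi_k\ \le\ \min_{J\in\mathbb R^{V\times D}}\mathbb E\operatorname{dist}(p-e_y,\operatorname{col}J)^2\ \le\ \Big(1+\frac1D\Big)\sum_{k>D}\pi_k .$$

*(b) For any data and any logit matrix $L$, there are a polynomial head $g:\mathbb R\to\mathbb R^V$ and hidden states $h_i$ with $g(h_i)=L_i$, at which gradient flow on the hidden states moves the logits with velocity exactly $-G$.*

The head in (b) is fitted to the data. It shows that a rank bound on each Jacobian does not by itself force a residual.

## B Proofs

### B.1 Proposition A.1

We use the following result.

**Lemma (Cohen et al., 2015, Lemma 1).** *Let $M\in\mathbb R^{V\times r}$ and $\alpha>0$. There is a diagonal matrix $U$ with diagonal entries in $[0,1]$, at most $r/\alpha$ of them different from $1$, such that every diagonal entry of the orthogonal projector onto $\operatorname{col}(UM)$ is at most $\alpha$.*

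The lower bound is trivial if $k\le2sr$. Otherwise, fix $\alpha$ with $r/k<\alpha<1/(2s)$. Apply the lemma to a matrix whose columns span $S$, and let $Q$ be the projector onto $US$. At most $k-1$ diagonal entries of $U$ differ from $1$. Since $Q$ is positive semidefinite, $|Q_{lj}|\le\alpha$ for all $l,j$.

Take $j$ with $U_{jj}=1$. Put $\ell=Q_{jj}$ and $x=U(I-Q)e_j$. For $w\in S$ we have $\langle x,w\rangle=\langle(I-Q)e_j,Uw\rangle=0$, so $x\perp S$. Moreover,
$$\|x\|^2\le1-\ell,\qquad x_j=1-\ell,\qquad|x_l|\le\alpha\quad(l\ne j).$$
Let $|g_j|=1$ and $\|g\|_1\le2s$. Then $|\langle x,g\rangle|\ge1-\ell-(2s-1)\alpha>0$, and so
$$\operatorname{dist}(g,S)\ \ge\ \frac{|\langle x,g\rangle|}{\|x\|}\ \ge\ \sqrt{1-\ell}-\frac{(2s-1)\alpha}{\sqrt{1-\ell}}\ \ge\ \frac{1-2s\alpha}{\sqrt{1-\alpha}} .$$
The last step holds because the preceding expression decreases in $\ell$, and $\ell\le\alpha$.

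Thus at most $k-1$ tokens have $\rho_j(S)<\varphi_s(\alpha)$, and the $k$-th smallest value is at least $\varphi_s(\alpha)$. Letting $\alpha$ decrease to $r/k$ proves the bound.

For equality, let $k=mr$, and let $S$ be spanned by the indicators of $r$ disjoint blocks of $m$ tokens. If $m\le2s$, these indicators show that $\rho_j(S)=0$ on all $k$ tokens. Otherwise, for $j$ in a block, let $g$ equal $1$ at $j$, equal $(2s-1)/(m-1)$ on the rest of the block, and vanish elsewhere. Then
$$\operatorname{dist}(g,S)^2=1+\frac{(2s-1)^2}{m-1}-\frac{4s^2}{m}=\frac{(m-2s)^2}{m(m-1)}=\varphi_s(r/k).$$
So $k$ tokens have $\rho_j(S)\le\varphi_s(r/k)$. ∎

### B.2 Theorem A.2

**(a)** Let $\Delta$ have rank at most $r$, and let $S$ be its row space. By (2),
$$\|G-\Delta\|_F^2\ \ge\ \sum_{i\in\mathcal C_s}\operatorname{dist}(G_i,S)^2\ \ge\ \sum_{i\in\mathcal C_s}f_i^2\varepsilon_i^2\rho_{y_i}(S)\ =\ \sum_ja_j\rho_j(S).$$
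The $a_j$ are nonincreasing, so sorting the $\rho_j(S)$ in increasing order cannot increase this sum. Proposition A.1 and (3) give the claim.

**(b)** For a token $j$ with $a_j>0$, define $v^j\in\mathbb R^C$ by $v^j_i=f_i\varepsilon_i/\sqrt{a_j}$ if $i\in\mathcal C_s$ and $y_i=j$, and $v^j_i=0$ otherwise. This is a unit vector. By (2), the vector $g^j=G^\top v^j$ satisfies
$$g^j_j=-\sqrt{a_j},\qquad\|g^j\|_1\le2s\sqrt{a_j}.$$
Let $S$ be spanned by the top $r$ right singular vectors of $G$, with projector $\Pi$. We may assume $a_k>0$. By Proposition A.1, some $j\le k$ has $\rho_j(S)\ge\varphi_s(r/k)$. Hence
$$\varsigma_{r+1}^2=\|G(I-\Pi)\|_{\mathrm{op}}^2\ \ge\ \|(I-\Pi)g^j\|^2\ \ge\ a_j\rho_j(S)\ \ge\ a_k\varphi_s(r/k).$$
Finally, $\varphi_1(1/3)=1/6$.

**(c)** Choose a unit vector $x$ supported on $\{1,\dots,k\}$ and orthogonal to the top $k-1$ right singular vectors. Choose $j\le k$ with $|x_j|$ maximal, so that $|x_j|\ge k^{-1/2}$.

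Each context $i\in\mathcal C_1$ with target $j$ puts mass at most $(1-\lambda_k)\varepsilon_i$ on $\{1,\dots,k\}\setminus\{j\}$. Therefore $\sum_{l\le k,\,l\ne j}|g^j_l|\le(1-\lambda_k)\sqrt{a_j}$, and
$$\varsigma_k\ \ge\ \|Gx\|\ \ge\ |\langle g^j,x\rangle|\ \ge\ \lambda_k\sqrt{a_j}\,|x_j|\ \ge\ \lambda_k\sqrt{a_k/k}.\qquad∎$$

### B.3 Theorem A.3

We first construct a subspace and limiting predictions that satisfy the bound. We then realize these predictions with a head whose column space contains the subspace.

**Step 1: the subspace.** Put $m=\lfloor(D-7)/3\rfloor\ge1$, so that $3m+7\le D\le3m+9\le12m$. Call token $V$ the *sink*. Identify each token $k<V$ with the pair $(b,u)$ such that $k=m(u-1)+b$ and $1\le b\le m$. We call $b$ its block and $u=\lceil k/m\rceil$ its position.

Let $S_0$ be spanned by $e_V$ and, for each block $b$, by
$$e_{(b,1)},\qquad\sum_vv^{-7/8}e_{(b,v)},\qquad\sum_vv^{-5/8}e_{(b,v)},$$
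where $v$ runs over the positions in the block. Then $\dim S_0\le3m+1$.

**Step 2: the wrong mass.** Put $t=1/33$. For $k=(b,u)$, define a distribution $q^k$ by
$$q^k_{(b,v)}=\frac tu\Big(\frac vu\Big)^{-7/8}\exp\!\big(-2(v/u)^{1/4}\big)\qquad(v<u),$$
with all remaining mass on the sink. The displayed entries sum to at most $t\int_0^1x^{-7/8}dx=8t<1$, so $q^k_V>0$. For the sink itself, set $q^V=e_1$. In all cases $q^k_k=0$.

We claim that for every token $k$,
$$\operatorname{dist}(e_k-q^k,S_0)^2\le\Big(1-\frac D{800k}\Big)_+ .\tag{4}$$
If $k\le m$, then $q^k=e_V$ and $e_k-q^k\in S_0$. Also $e_V-q^V\in S_0$.

Now let $k=(b,u)$ with $u\ge2$. Write $x=v/u$ and consider
$$w=\frac tu\sum_v\big(2x^{-5/8}-x^{-7/8}\big)e_{(b,v)}-q^k_Ve_V\ \in S_0 .$$
The vector $e_k-q^k-w$ is supported on block $b$. Its entries are as follows.

- At $v=u$, the entry is $1-t/u$.
- At $v<u$, the entry is $-\frac tu x^{-7/8}\big(e^{-2x^{1/4}}-1+2x^{1/4}\big)$. Since $0\le e^{-z}-1+z\le z^2/2$ for $z\ge0$, its absolute value is at most $\frac{2t}ux^{-3/8}$.
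- At $v>u$, its absolute value is $\frac tu(2x^{-5/8}-x^{-7/8})\le\frac{2t}ux^{-5/8}$.

Comparison with integrals gives $\sum_{v<u}x^{-3/4}\le4u$ and $\sum_{v>u}x^{-5/4}\le4u$. Hence
$$\|e_k-q^k-w\|^2\ \le\ \Big(1-\frac tu\Big)^2+\frac{32t^2}u\ \le\ 1-\frac{2t-33t^2}u\ =\ 1-\frac1{33u}.$$
Since $k>m$, we have $u\le2k/m\le24k/D$. As $33\cdot24<800$, this proves (4).

Set $P^\infty_i=(1-\varepsilon_i)e_{y_i}+\varepsilon_iq^{y_i}$. The corresponding gradient rows are $G^\infty_i=-f_i\varepsilon_i(e_{y_i}-q^{y_i})$, so
$$\sum_i\operatorname{dist}(G^\infty_i,S_0)^2\le\sum_ka_k\Big(1-\frac D{800k}\Big)_+ .\tag{5}$$

**Step 3: realization by a softmax.** For $\Lambda>1$, consider six vectors that vanish at the sink and whose entries at $(b',v)$ are
$$\ln v,\qquad v^{1/4},\qquad\Lambda^v,\qquad\Lambda^{2v},\qquad b',\qquad b'^2 .$$
Let $S_\Lambda$ be a $D$-dimensional subspace containing these vectors and $S_0$. It exists because $3m+7\le D\le V$.

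For $k=(b,u)$ and $\theta\in\mathbb R$, define logits by $z_V=\ln q^k_V$ and
$$z_{(b',v)}=\ln\frac tu-\frac78\ln\frac vu-2\Big(\frac vu\Big)^{1/4}+\theta\Lambda^{v-u}-\Lambda^{2(v-u)}-\Lambda(b'-b)^2 .$$
Away from the sink, $z$ is a constant plus a combination of the six vectors. Since $e_V\in S_0$, subtracting this constant from all coordinates puts $z$ in $S_\Lambda$. The subtraction leaves $\sigma(z)$ unchanged.

As $\Lambda\to\infty$, the unshifted logits have the following limits, uniformly for $\theta$ in compact sets.

- If $b'\ne b$, then $z_{(b',v)}\to-\infty$, because $\theta\xi-\xi^2\le\theta^2/4$ for all $\xi$.
- If $v>u$, then $z_{(b,v)}\to-\infty$.
- If $v<u$, then $z_{(b,v)}\to\ln q^k_{(b,v)}$.
- The entry $z_k$ equals $\ln c$, where $c=(t/u)e^{\theta-3}$.

Consequently,
$$\sigma(z)\longrightarrow\frac{q^k+c\,e_k}{1+c}.$$
The limiting probability of $k$ is a continuous increasing bijection from $\theta\in\mathbb R$ onto $(0,1)$.

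Let context $i$ have target $k$, and let $\theta^*$ be the value with limiting probability $1-\varepsilon_i$. Fix $\eta>0$. For large $\Lambda$, the probability $\sigma(z)_k$ is below $1-\varepsilon_i$ at $\theta^*-\eta$ and above it at $\theta^*+\eta$. By the intermediate value theorem, we can choose $\theta_\Lambda\to\theta^*$ with $\sigma(z)_k=1-\varepsilon_i$ exactly. For this choice, $\sigma(z)\to P_i^\infty$.

If the target is the sink, use the logits for $k=1$. Their limit is $(e_V+ce_1)/(1+c)$. The same argument sets the probability of the sink to $1-\varepsilon_i$, and again $\sigma(z)\to P_i^\infty$.

**Step 4: the model.** Let $Z$ be the matrix of these logit rows after shifting, so that each row lies in $S_\Lambda$. Let the columns of $O\in\mathbb R^{V\times D}$ be an orthonormal basis of $S_\Lambda$. For $\mu>0$, set $W=\mu O$ and $H=\mu^{-1}ZO$. Then $HW^\top=Z$, and the model has the prescribed errors.

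Since $S_0\subseteq\operatorname{col}W$,
$$\|G-G\Pi_W\|_F^2\le\sum_i\operatorname{dist}(G_i,S_0)^2 .$$
The space $S_0$ does not depend on $\Lambda$, and $G\to G^\infty$. By (5), the claimed bound holds with $\delta/2$ for some large $\Lambda$.

Fix this $\Lambda$. Neither $G$ nor $\Pi_W$ depends on $\mu$, and
$$\mu^{-2}\big(GWW^\top+HH^\top G\big)=G\Pi_W+\mu^{-4}ZZ^\top G .$$
Taking $\mu$ large proves the statement about gradient flow. ∎

### B.4 Theorem A.5

Keeping the $r$ heaviest columns of $G$ shows that $\gamma_r\ge B_r$.

For the upper bound, let $X$ consist of the $k$ heaviest columns of $G$ and $Y$ of the others. Let $\Pi$ be the projector onto the top $\min(r,C)$ left singular vectors of $G$. Then
$$\gamma_r\|G\|_F^2=\operatorname{tr}(\Pi XX^\top)+\operatorname{tr}(\Pi YY^\top)\le B_k\|G\|_F^2+\sqrt r\,\|YY^\top\|_F .$$
Column $i$ of $YY^\top$ is a combination of the columns of $Y$, with coefficients of $\ell_1$ norm at most $\|G_i\|_1$. Each column of $Y$ has squared norm at most $\beta_{k+1}\|G\|_F^2$. Hence
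$$\|YY^\top\|_F^2\le\beta_{k+1}\|G\|_F^2\sum_i\|G_i\|_1^2=4\bar s\,\beta_{k+1}\|G\|_F^4 .$$
This proves the middle inequality. The last one follows by taking $k=r$ and using $r\beta_{r+1}\le B_r$.

For the examples, take $r$ disjoint groups, each with $m^2$ target tokens and $m$ other tokens. Give each target one context, with a common value of $f_i\varepsilon_i$. Spread its wrong mass uniformly over the $m$ other tokens of its group.

All columns of $G$ then have the same norm, so $B_r=1/(m(m+1))$. The columns of the non-target tokens form a matrix of rank $r$ and carry a share $1/(m+1)$ of $\|G\|_F^2$. Thus $\gamma_r\ge1/(m+1)\ge\sqrt{B_r/2}$. ∎

### B.5 Proposition A.7

**(a)** Let $Q$ be the orthogonal projector onto $\operatorname{col}J+\mathbb Rp$. Then
$$\operatorname{dist}(p-e_y,\operatorname{col}J)^2\ge\|(I-Q)e_y\|^2=1-Q_{yy}.$$
The numbers $Q_{yy}$ lie in $[0,1]$ and sum to at most $D+1$. Therefore $\sum_y\pi_yQ_{yy}\le\sum_{k\le D+1}\pi_k$, which gives the lower bound.

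For the upper bound, let $J$ have columns $p-e_1,\dots,p-e_D$. The distance is zero for $y\le D$. The column space contains $p-\bar e$, where $\bar e=(e_1+\dots+e_D)/D$. For $y>D$, the squared distance is thus at most $\|\bar e-e_y\|^2=1+1/D$.

**(b)** Put $h_i=i$. By Hermite interpolation in each coordinate, there is a polynomial map $g$ with $g(i)=L_i$ and $g'(i)=G_i/\|G_i\|$, where we take $g'(i)=0$ if $G_i=0$. Under gradient flow, $\dot h_i=-\langle g'(i),G_i\rangle=-\|G_i\|$. Row $i$ of the logits therefore has velocity $g'(i)\dot h_i=-G_i$. ∎
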